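\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\hPhi}{\hat{\mathbf{\Phi}}}

\title{A Short Proof of Non-Asymptotic Bounds for Classical Spectrum
Estimators with $L$-mixing Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Bartlett and Welch methods are standard tools for estimating the
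spectrum of a time series. Zheng and Lamperski bounded all moments of the
deviation of these estimators from their means when the data is
$L$-mixing. Their proof, and its later refinement, rest on a
continuous-time moment inequality and on mixing estimates for two derived
processes. In this paper, we give a shorter, self-contained proof that
uses neither. We regard the estimator as a single quadratic form in the
data and apply one summation-by-parts inequality twice. The resulting
bound implies the original theorem, with its stated constant, for every
window and every segment spacing. It has no logarithmic factor, and its
explicit dependence on the moment order is linear, which is optimal.
\end{abstract}

\section{INTRODUCTION}

The power spectral density describes how the variance of a time series is
distributed over frequency. The Bartlett and Welch methods estimate it by
cutting the data into $k$ segments and averaging their periodograms. For
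a finite record, one wants explicit bounds on the fluctuations of this
average.

Lamperski \cite{lamperski} obtained such bounds for Gaussian data and for
linearly filtered sub-Gaussian noise, by writing the estimators as
quadratic forms. Zheng and Lamperski \cite{zl24} then treated the
$L$-mixing processes of Gerencs\'er \cite{gerencser}, a class that
includes many nonlinear models. Their main theorem bounds every $L_q$
norm of the deviation by an explicit multiple of
$\log_2(\log_2k)/\sqrt{k}$. The closest work to ours is their sequel
\cite{zl25} (see also \cite[Ch.~5]{thesis}), which removes the iterated
logarithm and allows an unknown mean, while keeping the supporting
machinery of \cite{zl24}.

Quadratic forms have also been studied under other notions of dependence.
Moment bounds in terms of the physical dependence measure appear in
\cite{liuwu,xiaowu}. Under covariance conditions, \cite{yaskov} bounds
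the variance through the Frobenius norm of the coefficient matrix.

Our contribution is a simpler proof of \cite[Theorem~1]{zl24}. We show
that the moments of a centered quadratic form in $L$-mixing data are
controlled by the Frobenius norm of its coefficient matrix. Segments,
windows and overlaps then matter only in a one-line estimate of that
norm. The proof uses only calculus, basic properties of conditional
expectation, and the H\"older and Jensen inequalities.

Section~\ref{sec:setup} describes the setting and compares the proofs.
Section~\ref{sec:main} states the bounds. Section~\ref{sec:mixing}
develops the moment inequalities, and Section~\ref{sec:proofs} applies
them to the estimators. Section~\ref{sec:example} examines sharpness, and
Section~\ref{sec:conclusion} concludes.

\section{Problem Setup}\label{sec:setup}

\subsection{Notation}

Bold symbols are random, $j$ is the imaginary unit, and $A^*$ is the
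conjugate transpose of $A$. Vectors carry the Euclidean norm
$\|\cdot\|_2$ and matrices carry the Frobenius norm $\|\cdot\|_F$. We
write $\cY$ for a finite-dimensional real inner product space. Complex
vectors and matrices are included by taking the real part of their usual
inner product. For a random element $\bx$ of $\cY$, set
$\|\bx\|_{L_p}=(\E\|\bx\|^p)^{1/p}$. Conditional expectation does not
increase this norm, so centering at most doubles it.

\subsection{$L$-mixing processes}

Let $(\cF_t)_{t\ge0}$ be an increasing and $(\cF_t^+)_{t\ge0}$ a
decreasing sequence of $\sigma$-algebras, with $\cF_t$ independent of
$\cF_t^+$ for each $t$. For a sequence $\by[t]\in\R^n$ and integers
$\ell\ge 0$, define
\begin{align*}
M_p(\by)&=\sup_{t\ge0}\|\by[t]\|_{L_p},\\
\gamma_p(\ell,\by)&=\sup_{t\ge\ell}
 \bigl\|\by[t]-\E[\by[t]\mid\cF_{t-\ell}^+]\bigr\|_{L_p},\\
\Gamma_{d,p}(\by)&=\sum_{\ell=0}^\infty\gamma_p(\ell,\by).
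\end{align*}
The sequence is \emph{$L$-mixing} if each $\by[t]$ is $\cF_t$-measurable
and $M_p(\by)$ and $\Gamma_{d,p}(\by)$ are finite for all $p\ge1$. These
are the discrete-time quantities of \cite{zl24}.

\subsection{Problem and Algorithm}

Fix a segment length $M\ge1$, a spacing $K\ge1$, a frequency $s$, and a
nonzero window $v\in\R^M$. The weights
$w_u(s)=v_ue^{-j2\pi us}/\|v\|_2$, $0\le u<M$, form a unit vector $w(s)$.
The Welch estimator based on $k$ segments is
\begin{equation}\label{eq:estimator}
\begin{aligned}
\hat\by_i(s)&=\sum_{u=0}^{M-1}w_u(s)\,\by[iK+u],\\
\hPhi_k(s)&=\frac1k\sum_{i=0}^{k-1}\hat\by_i(s)\hat\by_i(s)^*.
\end{aligned}
\end{equation}
A constant window with $K=M$ gives the Bartlett estimator. The theorem in
\cite{zl24} is stated for the recursion
$\hPhi_{k+1}=\hPhi_k+\alpha_k(\hat\by_k\hat\by_k^*-\hPhi_k)$ with
$\alpha_k=1/(k+1)$. This reads
$(k+1)\hPhi_{k+1}=k\hPhi_k+\hat\by_k\hat\by_k^*$, so it produces exactly
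\eqref{eq:estimator}.

\subsection{Comparison with the Proofs from \cite{zl24,zl25}}

Both earlier proofs begin by extending Gerencs\'er's moment inequality to
vector processes. This is done in continuous time, through a nonlinear
integral inequality, and is then transferred to sums. Next they introduce
$\sigma$-algebras indexed by segments and prove that $\hat\by_i$ is
$L$-mixing, treating near and distant segments separately. They then
prove that $\hat\by_i\hat\by_i^*$ is $L$-mixing and apply the moment
inequality to it. In \cite{zl24}, the recursion is also divided into
about $\log_2(\log_2k)$ stages.

Here, a summation by parts (Lemma~\ref{lem:parts}) replaces the
continuous-time argument. The mixing hypothesis is used only for the raw
data, so no derived process has to be shown to be $L$-mixing.

Several ingredients have precedents. Lemma~\ref{lem:smooth} is the
classical $2$-smoothness of $L_p$, long used for martingales
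\cite{pisier,pinelis}. Lemma~\ref{lem:parts} is a variant of inequalities
of Rio \cite{rio}, Dedecker and Doukhan \cite[Prop.~4]{dd}, and Dedecker
and Merlev\`ede \cite[Thm.~2.1]{dm}, and the telescoping idea is theirs.
The proof in \cite{dm} telescopes the $p$th moment and then needs an
induction and a differential inequality. Telescoping the squared $L_p$
norm avoids both. Lemma~\ref{lem:linear} is a discrete vector form of
\cite[Thm.~1.1]{gerencser}. The quadratic-form view of the estimators
follows \cite{lamperski}. Perturbing one factor of a quadratic form while
bounding the other as a linear sum is a device used in
\cite{liuwu,xiaowu}. Everything we need is proved below.

\section{Main Results}\label{sec:main}

The data enters the bounds through the number
\[
\kappa_q=(4q-1)\,M_{4q}(\by)\,\Gamma_{d,4q}(\by).
\]
Stationarity is not required, and $K$ may be smaller or larger than $M$.

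\begin{theorem}\label{thm:main}
If $\by$ is $L$-mixing with zero mean, then for every integer $k\ge1$ and
every real $q\ge1$,
\[
\bigl\|\hPhi_k(s)-\E[\hPhi_k(s)]\bigr\|_{L_{2q}}
\le 7\kappa_q\sqrt{\frac{2\lceil M/K\rceil-1}{k}}.
\]
\end{theorem}

The main theorem of \cite{zl24} follows by comparing constants.

\begin{corollary}[{\cite[Theorem~1]{zl24}}]\label{cor:zl}
If $\by$ is $L$-mixing with zero mean, then for every integer $k\ge4$ and
every real $q\ge1$,
\[
\bigl\|\hPhi_k(s)-\E[\hPhi_k(s)]\bigr\|_{L_q}
\le b_q\frac{\log_2(\log_2k)}{\sqrt k},
\]
where
\begin{multline*}
b_q=32\kappa_q+3\cdot2^{25/4}\sqrt{3(2q-1)}\;\kappa_q^{3/4}\\
\cdot\Bigl(4\frac MK\sqrt{2\kappa_q}+2\Gamma_{d,4q}(\by)\Bigr)^{1/2}.
\end{multline*}
\end{corollary}

\begin{remark}
Theorem~\ref{thm:main} also implies the zero-mean bound of
\cite[Corollary~1]{zl25}, where $K\le M$ is assumed. With
$r=\lceil M/K\rceil$, that bound is at least
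$110\kappa_q\sqrt{(2q-1)r/k}$, while ours is at most
$10\kappa_q\sqrt{r/k}$.
\end{remark}

\section{$L$-mixing Moment Inequalities}\label{sec:mixing}

We prove one inequality for adapted sequences, and apply it first to
linear forms and then to quadratic forms. Throughout, $p\ge2$ is real.

\subsection{Variations on Classical Moment Bounds}

For a $\cY$-valued $\bx\in L_p$, define
\[
\varphi(\bx)=\tfrac12\|\bx\|_{L_p}^2,\qquad
J(\bx)=\|\bx\|_{L_p}^{2-p}\,\|\bx\|^{p-2}\,\bx,
\]
with $J(0)=0$. The random vector $J(\bx)$ lies in $L_{p/(p-1)}$ and is
$\sigma(\bx)$-measurable.

\begin{lemma}\label{lem:smooth}
For all $\cY$-valued $\bx,\bx',\bg\in L_p$,
\begin{gather}
\varphi(\bx)-\varphi(\bx')\le\E\langle J(\bx),\bx-\bx'\rangle,
\label{eq:convex}\\
\E\langle J(\bx)-J(\bx'),\bg\rangle
\le(p-1)\|\bx-\bx'\|_{L_p}\|\bg\|_{L_p}.\label{eq:lip}
\end{gather}
\end{lemma}

\begin{IEEEproof}
Work in the finite-dimensional real span of $\bx,\bx',\bg$. On $\cY$, the
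function $\|z\|^p$ is $C^2$, with gradient $p\|z\|^{p-2}z$ and Hessian
between $0$ and $p(p-1)\|z\|^{p-2}I$. By dominated convergence,
$\varphi(\bz)=\frac12(\E\|\bz\|^p)^{2/p}$ is $C^2$ away from $0$, and
$D\varphi(\bz)[\bg]=\E\langle J(\bz),\bg\rangle$. By homogeneity,
$\varphi$ is also $C^1$ at $0$, with zero derivative. Since $\varphi$ is
convex, \eqref{eq:convex} follows.

The map $\tau\mapsto\tau^{2/p}$ is concave, so the chain rule and
H\"older's inequality give, for $\bz\ne0$ and any direction $\bg$,
\begin{align*}
0\le D^2\varphi(\bz)[\bg,\bg]
&\le(p-1)\|\bz\|_{L_p}^{2-p}\,\E\bigl[\|\bz\|^{p-2}\|\bg\|^2\bigr]\\
&\le(p-1)\|\bg\|_{L_p}^2.
\end{align*}
By the Cauchy--Schwarz inequality for this nonnegative form,
$D^2\varphi(\bz)[\bx-\bx',\bg]$ is at most the right side of
\eqref{eq:lip}. Now integrate along the segment from $\bx'$ to $\bx$,
which meets $0$ at most once when $\bx\ne\bx'$.
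\end{IEEEproof}

\begin{lemma}\label{lem:parts}
Let $\bx_0=0,\bx_1,\dots,\bx_N\in L_p$ be $\cY$-valued, with each
$\bx_{t+1}$ being $\cF_t$-measurable. Then
\begin{multline*}
\|\bx_N\|_{L_p}^2\le2(p-1)\sum_{t=0}^{N-1}\|\bx_{t+1}-\bx_t\|_{L_p}\\
\cdot\bigl\|\E[\bx_N-\bx_t\mid\cF_t]\bigr\|_{L_p}.
\end{multline*}
\end{lemma}

\begin{IEEEproof}
Telescope with \eqref{eq:convex}, and sum by parts using $J(\bx_0)=0$:
\begin{align*}
\varphi(\bx_N)
&\le\sum_{t=0}^{N-1}\E\langle J(\bx_{t+1}),\bx_{t+1}-\bx_t\rangle\\
&=\sum_{t=0}^{N-1}\E\langle J(\bx_{t+1})-J(\bx_t),\bx_N-\bx_t\rangle.
\end{align*}
Since $J(\bx_{t+1})-J(\bx_t)$ is $\cF_t$-measurable, we may replace
$\bx_N-\bx_t$ by its conditional expectation given $\cF_t$. Then apply
\eqref{eq:lip}.
\end{IEEEproof}

From now on, $\by$ is $L$-mixing with zero mean, and
\[
\bY=\begin{bmatrix}\by[0]&\cdots&\by[N-1]\end{bmatrix}\in\R^{n\times N}.
\]
For real $a_0,\dots,a_{N-1}$, the Cauchy--Schwarz inequality at each
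fixed lag $u-t$ gives
\begin{equation}\label{eq:lag}
\sum_{0\le t\le u<N}a_ta_u\,\gamma_p(u-t,\by)
\le\Gamma_{d,p}(\by)\sum_{t=0}^{N-1}a_t^2.
\end{equation}

\begin{lemma}\label{lem:linear}
For every $c\in\C^N$,
\[
\|\bY c\|_{L_p}^2\le2(p-1)M_p(\by)\Gamma_{d,p}(\by)\,\|c\|_2^2.
\]
\end{lemma}

\begin{IEEEproof}
Let $u\ge t$. The vector $\E[\by[u]\mid\cF_t^+]$ has zero mean and is
independent of $\cF_t$, so subtracting it from $\by[u]$ does not change
$\E[\by[u]\mid\cF_t]$. Hence
$\|\E[\by[u]\mid\cF_t]\|_{L_p}\le\gamma_p(u-t,\by)$.
Lemma~\ref{lem:parts} with $\bx_t=\sum_{u<t}c_u\by[u]$ now gives
\[
\|\bY c\|_{L_p}^2\le2(p-1)M_p(\by)
\sum_{t\le u}|c_t||c_u|\gamma_p(u-t,\by),
\]
and \eqref{eq:lag} finishes the proof.
\end{IEEEproof}

\subsection{Quadratic Forms in the Data Matrix}

The second application of Lemma~\ref{lem:parts} reveals the columns of
$\bY$ one at a time.

\begin{proposition}\label{prop:quad}
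Let $A\in\C^{N\times N}$ be Hermitian, and set $Q(X)=XAX^\top$ for
$X\in\R^{n\times N}$. Then
\begin{multline*}
\|Q(\bY)-\E[Q(\bY)]\|_{L_p}\\
\le7(2p-1)M_{2p}(\by)\Gamma_{d,2p}(\by)\,\|A\|_F.
\end{multline*}
\end{proposition}

\begin{IEEEproof}
Abbreviate $m=M_{2p}(\by)$, $\gamma(\ell)=\gamma_{2p}(\ell,\by)$,
$\Gamma=\Gamma_{d,2p}(\by)$ and $B=\sqrt{2(2p-1)m\Gamma}$. Let $A_u$ be
column $u$ of $A$, and put $a_u=\|A_u\|_2$.

If $\bX,\bZ$ are real random matrices and $\boldsymbol\delta_u$ is column
$u$ of $\bX-\bZ$, then
\begin{align*}
Q(\bX)-Q(\bZ)&=(\bX-\bZ)A\bX^\top+\bZ A(\bX-\bZ)^\top\\
&=\sum_u\bigl(\boldsymbol\delta_u(\bX A_u)^*
 +(\bZ A_u)\boldsymbol\delta_u^*\bigr).
\end{align*}
Since $\|xz^*\|_F=\|x\|_2\|z\|_2$, H\"older's inequality yields
\begin{multline}\label{eq:perturb}
\|Q(\bX)-Q(\bZ)\|_{L_p}\\
\le\sum_u\|\boldsymbol\delta_u\|_{L_{2p}}
\bigl(\|\bX A_u\|_{L_{2p}}+\|\bZ A_u\|_{L_{2p}}\bigr).
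\end{multline}

Let $\bY_t$ be $\bY$ with the columns $u\ge t$ set to zero, so that
$\bY_0=0$ and $\bY_N=\bY$. Let $\bY_t^+=\E[\bY\mid\cF_t^+]$.
Lemma~\ref{lem:linear} with exponent $2p$ gives
\begin{equation}\label{eq:B}
\|\bY_tA_u\|_{L_{2p}}\le Ba_u,\qquad
\|\bY_t^+A_u\|_{L_{2p}}\le Ba_u,
\end{equation}
the first by truncating $A_u$ and the second by Jensen's inequality. We
apply Lemma~\ref{lem:parts} to
\[
\bx_t=Q(\bY_t)-\E[Q(\bY_t)].
\]

\emph{Increments.} The only nonzero column of $\bY_{t+1}-\bY_t$ is column
$t$, which equals $\by[t]$. So \eqref{eq:perturb}, \eqref{eq:B} and
centering give
\begin{equation}\label{eq:incr}
\|\bx_{t+1}-\bx_t\|_{L_p}\le4Bm\,a_t.
\end{equation}

\emph{Remainders.} With $\bD_t=Q(\bY)-Q(\bY_t+\bY_t^+)$, we have
\begin{multline*}
Q(\bY)-Q(\bY_t)=\bD_t+\bY_tA(\bY_t^+)^\top\\
+\bY_t^+A\bY_t^\top+Q(\bY_t^+).
\end{multline*}
The matrix $\bY_t$ is $\cF_t$-measurable, while $\bY_t^+$ has zero mean
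and is independent of $\cF_t$. Given $\cF_t$, the last three terms
therefore have the constant conditional means $0$, $0$ and
$\E[Q(\bY_t^+)]$. Constants cancel on centering, so
\[
\E[\bx_N-\bx_t\mid\cF_t]=\E[\bD_t\mid\cF_t]-\E[\bD_t].
\]
Consider column $u$ of $\bY-\bY_t-\bY_t^+$. For $u<t$ it is
$-\E[\by[u]\mid\cF_t^+]$, which vanishes because $\by[u]$ has zero mean
and is independent of $\cF_t^+$. For $u\ge t$ it is
$\by[u]-\E[\by[u]\mid\cF_t^+]$, whose $L_{2p}$ norm is at most
$\gamma(u-t)$. Thus \eqref{eq:perturb} and \eqref{eq:B} give
$\|\bD_t\|_{L_p}\le3B\sum_{u\ge t}a_u\gamma(u-t)$, and hence
\begin{equation}\label{eq:rem}
\bigl\|\E[\bx_N-\bx_t\mid\cF_t]\bigr\|_{L_p}
\le6B\sum_{u\ge t}a_u\gamma(u-t).
\end{equation}

Insert \eqref{eq:incr} and \eqref{eq:rem} into Lemma~\ref{lem:parts}, and
use \eqref{eq:lag} with exponent $2p$ and $\sum_ua_u^2=\|A\|_F^2$:
\begin{align*}
\|\bx_N\|_{L_p}^2&\le48(p-1)B^2m\Gamma\|A\|_F^2\\
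&=48(2p-2)(2p-1)(m\Gamma)^2\|A\|_F^2.
\end{align*}
This is at most $\bigl(7(2p-1)m\Gamma\|A\|_F\bigr)^2$.
\end{IEEEproof}

\section{Proofs of Main Results}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:main}}

Take $N=(k-1)K+M$. Let $h_i\in\C^N$ be the unit vector that holds $w(s)$
in positions $iK,\dots,iK+M-1$ and is zero elsewhere. Then
$\hat\by_i(s)=\bY h_i$, so
\[
\hPhi_k(s)=\bY A\bY^\top,\qquad A=\frac1k\sum_{i=0}^{k-1}h_ih_i^*.
\]
We have $|h_i^*h_l|\le1$, and $h_i^*h_l=0$ when
$|i-l|\ge\lceil M/K\rceil$, since the supports are then disjoint.
Therefore
\[
\|A\|_F^2=\frac1{k^2}\sum_{i,l}|h_i^*h_l|^2
\le\frac{2\lceil M/K\rceil-1}{k}.
\]
Apply Proposition~\ref{prop:quad} with $p=2q$. \hfill\IEEEQED

\subsection{Proof of Corollary~\ref{cor:zl}}

Dropping the term $2\Gamma_{d,4q}(\by)$ from $b_q$ and using
$3\cdot2^{25/4}\ge32$ gives
\begin{align*}
b_q&\ge32\kappa_q\bigl(1+\sqrt{M/K}\bigr)\\
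&\ge7\kappa_q\sqrt{1+2M/K}\ge7\kappa_q\sqrt{2\lceil M/K\rceil-1}.
\end{align*}
The claim follows from Theorem~\ref{thm:main}, because
$\|\cdot\|_{L_q}\le\|\cdot\|_{L_{2q}}$ and $\log_2(\log_2k)\ge1$ for
$k\ge4$. \hfill\IEEEQED

\section{Example}\label{sec:example}

Let the $\by[t]$ be independent uniform signs, with $\cF_t$ generated by
the samples up to time $t$ and $\cF_t^+$ by the later ones. Then
$M_p(\by)=\Gamma_{d,p}(\by)=1$ for all $p$. For the Bartlett estimator at
$s=0$, the bound of Theorem~\ref{thm:main} is $7(4q-1)/\sqrt k$.

The variables $\hat\by_i(0)$ are independent, with second moment $1$ and
fourth moment $3-2/M$. The exact $L_2$ deviation is therefore
$\sqrt{2(1-1/M)/k}$, so the rate in $k$ is attained. For $k=1$ and
$M\to\infty$, the $L_{2q}$ deviation tends to $\|\bg^2-1\|_{L_{2q}}$ for
a standard normal $\bg$, and this norm is of order $q$. So the linear
factor in $q$ cannot be replaced by one of lower order in a bound valid
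for all $k$ and $M$.

\section{Conclusion and Future Work}\label{sec:conclusion}

The deviation bound for the Bartlett and Welch estimators with $L$-mixing
data follows from two applications of one summation-by-parts inequality.
Proposition~\ref{prop:quad} allows any Hermitian matrix, so it applies to
other quadratic estimators, such as Blackman--Tukey and multitaper
methods, once the Frobenius norm is computed.

We have not optimized the constant $7$, and we have not treated the
estimated means considered in \cite{zl25}. Another question is whether, as
for Gaussian data, the factor $p\|A\|_F$ can be refined to
$\sqrt p\,\|A\|_F+p\|A\|_2$, where $\|A\|_2$ is the spectral norm.

\end{document}
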